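\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Tail}{\operatorname{Tail}}

\title{Nonlocal Directional Derivatives \& the Mean Value Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A nonlocal directional derivative is an average of difference quotients against a probability density. The main theorem of Nagaraj and Hickok (2024) states that it converges to the usual directional derivative as the density concentrates at the origin. We prove this by applying the one-variable mean value theorem to a single scalar function. The resulting estimate gives existence and convergence together, for both $C^1$ and Sobolev functions, with no approximation in the Sobolev norm and no integral representation of the derivative. We also show that the assertion of uniform convergence for all compactly supported Lipschitz functions is false as printed, and we prove it for exactly the functions for which it holds. Finally, we give short proofs of the same paper's theorems on random directions and Brownian motion.
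\end{abstract}

\section{Introduction}\label{sec:intro}
Neural networks are trained with derivatives, although many activation functions are not differentiable everywhere. To handle activations as rough as a Brownian path, \citet{nh} replace the derivative of $u:\R^N\to\R$ along $v$ by the nonlocal directional derivative (NDD)
\[
D_{\rho,v}u(x)=\int_\R\frac{u(x+tv)-u(x)}{t}\,\rho(t)\,dt,
\]
where $\rho$ is a probability density. Their main theorem (in their Section 2.2) justifies the replacement, and their results on Taylor approximation and biased gradient descent rest on it. It asserts that, as $\rho$ concentrates at $0$, the NDD converges to $D_vu=v\cdot\nabla u$ i) uniformly for compactly supported $C^1$ functions, ii) uniformly for compactly supported Lipschitz functions, and iii) in $L^p$ for functions in $W^{1,p}$.

\subsection{Nonlocal operators and their local limits}
Limits of this kind go back to \citet{bbm}. For gradients with radial kernels, \citet{ms} prove convergence in several topologies, and \citet{bn} obtain almost everywhere convergence using maximal functions. \citet{ar} writes radial operators as superpositions of spherical ones. \citet{bms} write the nonlocal gradient as a convolution of the classical gradient, and \citet{cks} study the local limit in that framework.

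The proof of \citet{nh} has four stages: a lemma on existence and boundedness, uniform convergence for $C^1$ functions, $L^p$ convergence for those functions through estimates inside and outside a large ball, and a density argument in $W^{1,p}$.

The shortest related proof we know is that of \citet[Theorem 2.4(b)]{fp}. It concerns nonsymmetric integrable kernels on $\R^N$, but it adapts to the NDD. One reduces to $u\in C^1$, writes the error as a double integral by the fundamental theorem of calculus, and concludes with Minkowski's inequality, continuity of translations and a tail estimate. The reduction uses the density of smooth functions in $W^{1,p}$ and a bound on the operators that is uniform in the kernel.

\subsection{Resume of Contributions and Paper Organization}
We work with $u$ itself, however rough it is. For a test function $\phi$, put
\[
F(r)=\int u(x+rv)\phi(x)\,dx .
\]
The definition of the weak derivative gives $F'$, and the mean value theorem says that each difference quotient of $F$ is a value of $F'$. Thus, \emph{when tested against $\phi$, a difference quotient of $u$ equals a translate of $D_vu$.} The shift depends on $\phi$, but it never exceeds the step of the quotient, so we can take the supremum over $\phi$.

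This removes i) the preliminary treatment of smooth functions, ii) the Sobolev density theorem, iii) the uniform operator bound and the limiting argument that uses it, iv) the integral representation, and v) the separate existence lemma. Absolute continuity on lines is not needed either. In their place we use the converse of H\"older's inequality, which involves no derivatives. Our last step, averaging in $t$ and using continuity of translations, is the same as that of \citet{fp}.

The tools are classical, as is the $L^p$ convergence of difference quotients that we prove along the way. Reducing a vector-valued mean value inequality to the scalar theorem by a linear functional is a textbook device \citep[Theorem 5.19]{rudin}, and \citet[Theorem 2.4(a)]{fp} use test functions to prove weak convergence. Our contribution is the shorter route to strong convergence, together with a correction.

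The correction is needed because the Lipschitz assertion of \citet{nh} is false, and so is the Sobolev assertion if $p=\infty$ is allowed (Proposition \ref{prop:tent}). We prove everything else in their theorem as stated, and give a necessary and sufficient condition in these two cases.

Section \ref{sec:theory} states these results. Sections \ref{sec:random} and \ref{sec:brownian} treat random directions and Brownian motion. All proofs are in Appendix \ref{sec:proofs}.

\section{Nonlocal Theory}\label{sec:theory}
\subsection{Notation and Review}
As in the original theorem, the domain is $\R^N$. We fix $v\in\R^N$ and write
\[
\tau_rf(x)=f(x+rv),\qquad Q_tf=\frac{\tau_tf-f}{t}\quad(t\neq0),\qquad \langle f,\phi\rangle=\int_{\R^N}f\phi\,dx .
\]
The Euclidean norm is $\|\cdot\|$, and $\mathbb{I}_X$ is the indicator of $X$. We use Borel representatives, so that $Q_tf(x)$ is jointly measurable in $(x,t)$.

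\subsubsection{Function Spaces}
Throughout, $1\le p\le\infty$, the conjugate exponent is $p'$, and $\|\cdot\|_p$ is the $L^p$ norm. The subscript in $C^1_0$ and $C_0^\infty$ means compact support. For $u,g\in L^1_{\rm loc}$, we say that $D_vu=g$ weakly if
\begin{equation}\label{eq:weak}
\langle g,\phi\rangle=-\langle u,v\cdot\nabla\phi\rangle\qquad\text{for all }\phi\in C_0^\infty .
\end{equation}
For $u\in C^1$ or $u\in W^{1,p}$ this holds with $g=v\cdot\nabla u$. The modulus of continuity of $g\in L^p$ along $v$ is
\[
\omega_p(g,\delta)=\sup_{|r|\le\delta}\|\tau_rg-g\|_p .
\]
It is nondecreasing in $\delta$ and at most $2\|g\|_p$. We use two standard facts about Lebesgue spaces, whose justifications are recalled at the end of the appendix.
\begin{itemize}
\item[(F1)] If $h\in L^1_{\rm loc}$, then $\|h\|_p=\sup\{\langle h,\phi\rangle:\phi\in C_0^\infty,\ \|\phi\|_{p'}\le1\}$, where both sides may be infinite.
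\item[(F2)] Let $g\in L^p$. If $p<\infty$, or if $p=\infty$ and $g$ is uniformly continuous, then $\omega_p(g,\delta)\to0$ as $\delta\to0$.
\end{itemize}

\subsubsection{Densities}
For a probability density $\rho$ on $\R$, let $\Tail_\delta(\rho)=\int_{|t|>\delta}\rho(t)\,dt$. We fix probability densities $\rho_n$ and, like \citet{nh}, assume only that
\begin{equation}\label{eq:tail}
\lim_{n\to\infty}\Tail_\delta(\rho_n)=0\qquad\text{for every }\delta>0 .
\end{equation}

\subsection{Nonlocal Directional Derivatives}
\begin{definition}[\citealp{nh}]\label{def:ndd}
The NDD of $u$ along $v$ is
\[
D_{\rho,v}u(x)=\lim_{\epsilon\to0}\int_{|t|\ge\epsilon}Q_tu(x)\rho(t)\,dt .
\]
We abbreviate $D_{\rho_n,v}$ to $D_{n,v}$.
\end{definition}

Wherever the integral over $\R$ converges absolutely, it equals this principal value. One estimate gives both absolute convergence and the size of the error.

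\begin{lemma}\label{lem:key}
Let $1\le p\le\infty$, and let $u\in L^1_{\rm loc}$ have weak derivative $g=D_vu\in L^p$. For every probability density $\rho$, the integral in Definition \ref{def:ndd} converges absolutely for a.e.\ $x$, and for every $\delta>0$,
\begin{equation}\label{eq:key}
\|D_{\rho,v}u-g\|_p\le\omega_p(g,\delta)+2\|g\|_p\Tail_\delta(\rho).
\end{equation}
If $p=\infty$ and $u,g$ are continuous, then absolute convergence and the error bound hold at every $x$.
\end{lemma}

The main theorem follows.

\begin{theorem}\label{thm:main}\leavevmode
\begin{itemize}
\item[(a)] If $u\in C_0^1$, then $D_{n,v}u\to D_vu$ uniformly.
\item[(b)] If $u$ is Lipschitz, then $D_{n,v}u\to D_vu$ a.e. The convergence is uniform on $\R^N$ if $D_vu$ agrees a.e.\ with a uniformly continuous function. Otherwise it fails even in the $L^\infty$ norm.
\item[(c)] If $u\in W^{1,p}$ with $1\le p<\infty$, then $D_{n,v}u\to D_vu$ in $L^p$.
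\end{itemize}
\end{theorem}

A compactly supported Lipschitz function lies in every $W^{1,p}$, so (c) also applies to it for every finite $p$. Functions in $W^{1,\infty}$ have Lipschitz representatives, so (b) settles the endpoint $p=\infty$. The last alternative in (b) does occur, whatever the densities are.

\begin{proposition}\label{prop:tent}
Let $u(x)=\max(0,1-\|x\|)$ and $v\ne0$. Then $\|D_{\rho,v}u-D_vu\|_\infty\ge\|v\|$ for every probability density $\rho$.
\end{proposition}

This $u$ is Lipschitz with compact support, so it contradicts the second item of the original theorem. The argument given there carries over the proof for $C_0^1$. That proof needs uniform continuity of $D_vu$, whereas the Lipschitz condition provides it only for $u$.

\section{Convergence with Random Directions}\label{sec:random}
\citet[Section 3.4]{nh} also let $v$ be random. Using polynomial approximation, they prove convergence for rectangular densities when $v$ has moments of all orders. Theorem \ref{thm:main} gives this for every sequence satisfying \eqref{eq:tail}, and one moment suffices.

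\begin{corollary}\label{cor:random}
If $u\in C_0^1$ and $v$ is a random vector with $\mathbb{E}\|v\|<\infty$, then $\mathbb{E}[D_{n,v}u-D_vu]\to0$ uniformly.
\end{corollary}

\section{Brownian Activation}\label{sec:brownian}
Let $W$ be a standard two-sided Brownian motion on $\R$, and let $v\in\R$. This includes Brownian motion on $[0,\infty)$ whenever all the arguments of $W$ are nonnegative. The activations of \citet{nh} are based on the following result.

\begin{theorem}[\citealp{nh}, Section 4]\label{thm:brownian}
For $\rho_n=2^n\mathbb{I}_{[2^{-n},2^{1-n}]}$, the process $D_{n,v}W$ is centered Gaussian, with variance $2^{n+1}|v|(1-\ln2)$ at every point.
\end{theorem}

The original computation expands the variance into four double integrals and distinguishes the signs of $v$. Keeping the increments of $W$ intact leaves one elementary integral.

\section{Conclusions}
After pairing with a test function, convergence of the NDD reduces to the mean value theorem on the line. The argument uses only the weak derivative in the direction $v$, and it yields the explicit bound \eqref{eq:key}. At a kink such as that of ReLU, no choice of densities gives uniform convergence. A bound on the bias of the NDD that tends to zero uniformly in $x$ therefore requires more than Lipschitz continuity.

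\appendix
\section{Proofs}\label{sec:proofs}

\paragraph{Proof of Lemma \ref{lem:key}}
Let $\phi\in C_0^\infty$ with $\|\phi\|_{p'}\le1$, and put
\[
F(r)=\langle\tau_ru,\phi\rangle=\int u(x)\phi(x-rv)\,dx .
\]
Since $u\in L^1_{\rm loc}$, we may differentiate under the last integral. Applying \eqref{eq:weak} to $\phi(\cdot-rv)$ then gives $F'(r)=\langle\tau_rg,\phi\rangle$. For $t\ne0$, the mean value theorem provides $\xi$ between $0$ and $t$ with $\langle Q_tu,\phi\rangle=(F(t)-F(0))/t=F'(\xi)$. By H\"older's inequality,
\[
\langle Q_tu-g,\phi\rangle=\langle\tau_\xi g-g,\phi\rangle\le\omega_p(g,|t|).
\]
The right side does not depend on $\phi$, so (F1) gives
\begin{equation}\label{eq:quot}
\|Q_tu-g\|_p\le\omega_p(g,|t|).
\end{equation}

Now let $H(x)=\int|Q_tu(x)-g(x)|\rho(t)\,dt$. For $\phi$ as above, Tonelli's theorem, H\"older's inequality and \eqref{eq:quot} give
\[
\langle H,|\phi|\rangle\le\int\omega_p(g,|t|)\rho(t)\,dt\le\omega_p(g,\delta)+2\|g\|_p\Tail_\delta(\rho).
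\]
Hence $H\in L^1_{\rm loc}$, and by (F1) the same bound holds for $\|H\|_p$. Wherever $H$ is finite, the integral defining the NDD converges absolutely, and $|D_{\rho,v}u-g|\le H$ because $\int\rho=1$. This proves \eqref{eq:key}.

If $p=\infty$ and $u,g$ are continuous, then $Q_tu-g$ is continuous. So \eqref{eq:quot} bounds it at every $x$, and integrating against $\rho$ bounds $H$ at every $x$. \qed

\paragraph{Proof of Theorem \ref{thm:main}}\leavevmode

\textbf{Cases (a) and (c).} Apply Lemma \ref{lem:key} with $\rho=\rho_n$, taking $p=\infty$ in (a), where $g=v\cdot\nabla u$ is bounded and uniformly continuous. Let $n\to\infty$ using \eqref{eq:tail}, and then let $\delta\to0$ using (F2).

\textbf{Case (b).} Let $M$ be a Lipschitz constant of $u$, so that $|Q_tu|\le M\|v\|$. A Lipschitz function is differentiable a.e.\ (Rademacher's theorem; see \citealp[Section 3.1]{eg}), which is what gives $D_vu=\lim_{t\to0}Q_tu$ its meaning here. At each $x$ where this limit exists,
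\[
|D_{n,v}u(x)-D_vu(x)|\le\sup_{0<|t|\le\delta}|Q_tu(x)-D_vu(x)|+2M\|v\|\Tail_\delta(\rho_n).
\]
Letting $n\to\infty$ and then $\delta\to0$ gives convergence at $x$.

Dominated convergence in the identity $\langle Q_tu,\phi\rangle=-\langle u,Q_{-t}\phi\rangle$ shows that $D_vu\in L^\infty$ is also the weak derivative. Suppose that it agrees a.e.\ with a uniformly continuous $g$. Then $Q_tu\to g$ everywhere by \eqref{eq:quot}, so $D_vu=g$ everywhere, and the proof of (a) gives uniform convergence.

Conversely, for every probability density $\rho$,
\begin{equation}\label{eq:uc}
|D_{\rho,v}u(x)-D_{\rho,v}u(y)|\le2M\int\min\Big(\|v\|,\frac{\|x-y\|}{|t|}\Big)\rho(t)\,dt ,
\end{equation}
so $D_{\rho,v}u$ is uniformly continuous by dominated convergence. If $D_{n,v}u\to D_vu$ in $L^\infty$, then these continuous functions are Cauchy in the supremum norm. Their limit is uniformly continuous and equals $D_vu$ a.e. \qed

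\paragraph{Proof of Proposition \ref{prop:tent}}
Let $f=D_{\rho,v}u$, which is continuous by \eqref{eq:uc}, and let $c=\|f-D_vu\|_\infty$. On the open set $0<\|x\|<1$, the function $D_vu(x)=-v\cdot x/\|x\|$ is also continuous, so $|f-D_vu|\le c$ at every point of that set. Letting $x\to0$ along $v$ and along $-v$ shows that $f(0)$ is within $c$ of both $-\|v\|$ and $\|v\|$. Hence $c\ge\|v\|$. \qed

\paragraph{Proof of Corollary \ref{cor:random}}
Let $M=\sup_x\|\nabla u(x)\|$ and $e_n(v)=\sup_x|D_{n,v}u(x)-D_vu(x)|$. Both $Q_tu(x)$ and $D_vu(x)$ are $M$-Lipschitz in $v$ and vanish at $v=0$. So $e_n$ is continuous and $e_n(v)\le2M\|v\|$. By Theorem \ref{thm:main}(a), $e_n(v)\to0$ for each $v$. Dominated convergence gives
\[
\sup_x\big|\mathbb{E}[D_{n,v}u(x)-D_vu(x)]\big|\le\mathbb{E}\,e_n(v)\to0,
\]
as required. \qed

\paragraph{Proof of Theorem \ref{thm:brownian}}
The map $t\mapsto Q_tW(x)$ is continuous on $[2^{-n},2^{1-n}]$. Every finite linear combination of values of $D_{n,v}W$ is therefore an almost sure limit of Riemann sums. These sums are centered Gaussian, and hence so is the limit.

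For $s,t>0$, the increments of $W$ from $x$ to $x+sv$ and from $x$ to $x+tv$ have covariance $|v|\min(s,t)$, for either sign of $v$. Thus $\mathbb{E}[Q_sW(x)\,Q_tW(x)]=|v|/\max(s,t)$. The second moments are bounded on the support of $\rho_n$, so Fubini's theorem applies. Rescaling $s$ and $t$ by $2^n$, we obtain
\[
\mathbb{E}\big[(D_{n,v}W(x))^2\big]=2^n|v|\int_1^2\!\!\int_1^2\frac{ds\,dt}{\max(s,t)}=2^{n+1}|v|\int_1^2\frac{t-1}{t}\,dt ,
\]
and the last integral equals $1-\ln2$. \qed

\paragraph{The standard facts (F1) and (F2)}
The usual converse of H\"older's inequality \citep[Theorem 6.14]{folland}, applied on balls, is (F1) with the test functions replaced by simple functions $\theta=\sum_ic_i\mathbb{I}_{K_i}$, where the $K_i$ are disjoint bounded sets of positive measure. By inner regularity we may take the $K_i$ compact. Form $\phi_k$ by replacing each $\mathbb{I}_{K_i}$ with a smooth function that takes values in $[0,1]$, equals $1$ on $K_i$, and is supported within distance $1/k$ of $K_i$. For large $k$ these supports are disjoint, so $\|\phi_k\|_\infty=\|\theta\|_\infty$. Dominated convergence gives $\langle h,\phi_k\rangle\to\langle h,\theta\rangle$, and $\|\phi_k\|_{p'}\to\|\theta\|_{p'}$ when $p'<\infty$. Together with H\"older's inequality, this yields (F1).

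For $p=\infty$, (F2) is immediate from uniform continuity. For $p<\infty$ and any continuous $\psi$ with compact support $K$,
\[
\omega_p(g,\delta)\le2\|g-\psi\|_p+(2\operatorname{vol}K)^{1/p}\,\omega_\infty(\psi,\delta).
\]
Let $\delta\to0$ and use the density of such $\psi$ in $L^p$. This is the usual proof of continuity of translations \citep[Proposition 8.5]{folland}.

\end{document}
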